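\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PB}{\mathcal{P}^B}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\ui}{\underline{i}}
\newcommand{\uj}{\underline{j}}
\newcommand{\uh}{\underline{h}}
\DeclareMathOperator{\Cr}{Cr}
\DeclareMathOperator{\Nest}{Nest}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\nest}{nest}

\title[A short proof of the CLT of type B]{A short proof of the central limit theorem for Gaussian operators of type B}
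\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ejsmont extended Speicher's noncommutative Central Limit Theorem (CLT) to type B, and deduced that certain sums of random Jordan--Wigner matrices converge almost surely, in vacuum moments, to an $(\alpha,q)$--Gaussian operator. We prove this convergence by following the vacuum vector through a product of the matrices. Each annihilation step is an average of independent random variables, so one application of Hoeffding's inequality suffices. The argument uses no partitions, no Wick formula and no covariance estimates. It requires the random coefficients to be independent and uniformly bounded, with the same prescribed moments as in the original theorem, and it gives the rate $O(\sqrt{\log N/N})$ for each moment. We also give short proofs of Ejsmont's deterministic CLT and of his limit for a single colored pair partition, under the original hypotheses.
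\end{abstract}
\maketitle

\section{Introduction}

\subsection{Gaussian operators of type B}\label{sec:fock}
We recall what we need from Bo\.zejko, Ejsmont and Hasebe \cite{BEH15}. Fix $\alpha,q\in(-1,1)$. Let $H$ be the complexification of a real separable Hilbert space $H_\R$, equipped with a self-adjoint linear involution $x\mapsto\bar x$. The Fock space of type B is $\bigoplus_{k\ge0}H^{\otimes k}$ with a deformed inner product. The summands are mutually orthogonal, and $H^{\otimes0}$ is spanned by a unit vector $\Omega$. The creation operator $b^\ast(x)$ tensors with $x$ on the right. Its adjoint $b(x)$ kills $\Omega$, and by \cite[Proposition 2.6]{BEH15}
\begin{equation}\label{eq:ccr}
b(x)b^\ast(y)-q\,b^\ast(y)b(x)=\langle x,y\rangle+\alpha\langle x,\bar y\rangle q^{2k}\qquad\text{on }H^{\otimes k}.
\end{equation}
Here and below $0^0=1$. The \emph{Gaussian operator of type B} is $G(x)=b(x)+b^\ast(x)$.

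\subsection{The vacuum distribution}\label{sec:distribution}
Fix a unit vector $e\in H_\R$ and put $\theta=\alpha\langle e,\bar e\rangle$. Iterating \eqref{eq:ccr} gives $b(e)e^{\otimes k}=(\omega^1_k+\omega'_k)e^{\otimes(k-1)}$ for $k\ge1$, where
\begin{equation}\label{eq:omega}
\omega^\e_k=\sum_{\substack{s,t\ge0\\ s+t=k-1}}m^\e(s,t),\qquad m^1(s,t)=q^t,\qquad m'(s,t)=\theta q^{2s+t}.
\end{equation}
Thus $G(e)=B^\ast+B^1+B'$ on the span of the vectors $e^{\otimes k}$, where
\begin{equation}\label{eq:B}
B^\ast e^{\otimes k}=e^{\otimes(k+1)},\qquad B^\e e^{\otimes k}=\omega_k^\e\, e^{\otimes(k-1)},\qquad B^\e\Omega=0\qquad(\e\in\{1,\prime\}).
\end{equation}
These rules determine the vacuum distribution of $G(e)$, which is the $q$--Meixner--Pollaczek law \cite[Theorem 3.3]{BEH15}. Its odd moments vanish. In the notation of Subsection \ref{sec:partitions}, the Wick formula of \cite{BEH15} writes the even ones as
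\begin{equation}\label{eq:wick}
\langle\Omega,G(e)^{2n}\Omega\rangle=\sum_{\pi_f\in\PB_2(2n)}\theta^{\NB(\pi_f)}q^{\Cr(\pi)+2\Nest(\pi_f)}.
\end{equation}
We shall identify the limit from \eqref{eq:B} alone.

\subsection{Noncommutative central limit theorems}
Speicher \cite{S92} obtained the $q$--Gaussian law as the limit of normalized sums of variables that commute or anticommute at random. Biane \cite{Bi97} realized such variables by Jordan--Wigner matrices, and Blitvi\'c \cite{B14} allowed real commutation coefficients. Ejsmont \cite{E17} treated type B by adding a second family of matrices. Later Blitvi\'c and Ejsmont \cite{BE18} reached the same law with a different, self-adjoint model, which we do not consider here. The proofs in \cite{S92,B14,E17,BE18} expand each moment over partitions and then evaluate the contribution of each pair partition. C\'ebron, Oliveira Santos and Youssef \cite{COY24} recover Speicher's theorem by using graphon convergence for the latter step.

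Our argument is closer to the method of quantum decomposition of Hashimoto \cite{Ha01} and of Hora and Obata \cite{HO08}. They split the adjacency matrix of a growing graph according to how it changes the distance from a root, and compare the parts with operators on a Fock space, one level at a time. We take this idea from them. Recently Caspers and Chen \cite{CC26} combined concentration estimates with an approximate $q$--commutation relation, in order to bound norms in a graph-product model of $q$--Gaussians.

\subsection{Aim and outline of the paper}
The main result of \cite{E17} is its Corollary 1: almost surely, the moments of a certain random matrix $Z_N$ tend to those of $G(e)$. The proof given there has five parts:
\begin{enumerate}[(i)]
\item an abstract CLT, proved by a partition expansion and an induction on pairings;
\item a verification of its hypotheses for the matrices;
\item a computation of the expected weight of each colored pair partition;
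\item a variance bound, by cases according to how two multiindices overlap;
\item an identification of the limit through \eqref{eq:wick}.
\end{enumerate}
We replace them by one identity for the action of the matrices, \eqref{eq:delete}, one law of large numbers, Lemma \ref{lem:lln}, and an induction on the length of a product, Theorem \ref{thm:main}. The coefficients must be independent and uniformly bounded, with the moments listed in Assumption \ref{cond:random}. Three further hypotheses of \cite{E17} are not needed for this result: identical distributions, supports separated from zero, and summable variances.

This proof occupies Subsections \ref{sec:model} and \ref{sec:interpolation} and does not use Sections \ref{sec:prelim} and \ref{sec:clt}. We also recover the two intermediate results of \cite{E17}, whose statements involve partitions. Section \ref{sec:prelim} fixes the notation for them. Section \ref{sec:clt} proves the abstract CLT. There we keep Speicher's counting argument, and only replace the induction on pairings by a count of inversions. Subsection \ref{sec:single} derives the limit for a single colored partition from Lemma \ref{lem:lln}.

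\section{Preliminaries}\label{sec:prelim}

\subsection{Colored pair partitions and their statistics}\label{sec:partitions}
Let $[r]=\{1,\dots,r\}$. A \emph{pair partition of type B}, written $\pi_f$, is a partition $\pi$ of $[r]$ into pairs together with a coloring $f:\pi\to\{\pm1\}$. These form the set $\PB_2(r)$, which is empty for odd $r$. For $r=2n$ we list the pairs as $\{z_u<w_u\}$, $u\in[n]$, with $w_1<\dots<w_n$. The later pairs that cross, respectively cover, the pair number $u$ are recorded by
\[
\cross(u)=\{v>u: z_u<z_v<w_u\},\qquad \nest(u)=\{v>u: z_v<z_u\}.
\]
We give the pair number $u$ the label $\kappa_u=1$ if its color is $1$, and $\kappa_u=\prime$ if its color is $-1$. Then
\[
\NB(\pi_f)=\#\{u:\kappa_u=\prime\},\qquad \Cr(\pi)=\sum_u\#\cross(u),\qquad \Nest(\pi_f)=\sum_{u:\,\kappa_u=\prime}\#\nest(u).
\]

\subsection{Further notation}
We write $[N]_k$ for the set of $k$-tuples of distinct elements of $[N]$, so $[N]_0$ consists of the empty tuple. The \emph{kernel} $\ker\ui$ of $\ui=(i(1),\dots,i(r))$ is the partition of $[r]$ into the level sets of $p\mapsto i(p)$. For a word $\e\in\{1,\ast,\prime\}^r$, let $\PB_{2,\e}(r)$ consist of those $\pi_f\in\PB_2(r)$ with $\e(z_u)=\ast$ and $\e(w_u)=\kappa_u$ for all $u$.

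A multiindex whose kernel is the pair partition $\pi$ amounts to a tuple $\uj\in[N]_n$, through $j_u=i(z_u)=i(w_u)$. Given real numbers $Q_{\e,\kappa}(i,j)$, we set
\begin{equation}\label{eq:Xi}
\Xi(\pi_f,\uj)=\prod_{u=1}^n\Big[\prod_{v\in\cross(u)}Q_{\ast,\kappa_u}(j_v,j_u)\prod_{v\in\nest(u)}Q_{\ast,\ast}(j_v,j_u)\,Q_{\ast,\kappa_u}(j_v,j_u)\Big].
\end{equation}
This is the coefficient \cite[(2.1)]{E17}, with its factors grouped by the pair that closes first.

\section{The deterministic CLT of type B}\label{sec:clt}

Let $\mathcal A$ be a unital $\ast$--algebra with a state $\varphi$. For elements $\T_i^1=\T_i$ and $\T_i'$ of $\mathcal A$, $i\in\N$, put
\begin{equation}\label{eq:S}
S_N^\e=\frac1{\sqrt N}\sum_{i=1}^N\T_i^\e,\qquad \e\in\{1,\ast,\prime\}.
\end{equation}
The following hypotheses are those of \cite[Assumption 1]{E17}.

\begin{Cond}\label{cond:abstract}\leavevmode
\begin{enumerate}[(a)]
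\item All means $\varphi(\T_i^\e)$ vanish, and $\varphi(\T_i^\e\T_i^\kappa)=0$ unless $(\e,\kappa)$ is $(\ast,1)$ or $(\ast,\prime)$.
\item For each $r$, the moments $\varphi(\T_{i(1)}^{\e(1)}\cdots\T_{i(r)}^{\e(r)})$ are bounded uniformly in $\ui$ and $\e$.
\item If all blocks of $\ker\ui$ are intervals, this moment is the product of the moments of the blocks.
\item For $i\ne j$ and all $\e,\kappa$ we have $\T_i^\e\T_j^\kappa=Q_{\e,\kappa}(i,j)\T_j^\kappa\T_i^\e$, with $Q_{\e,\kappa}(i,j)\in\R$.
\item For every $n$ and $\pi_f\in\PB_2(2n)$, the sequence
\begin{equation}\label{eq:Y}
Y_N(\pi_f)=N^{-n}\sum_{\uj\in[N]_n}\Xi(\pi_f,\uj)\prod_{u=1}^n\varphi(\T_{j_u}^\ast\T_{j_u}^{\kappa_u})
\end{equation}
has a limit $\lambda_{\pi_f}$ as $N\to\infty$.
\end{enumerate}
\end{Cond}

\begin{theorem}[{\cite[Theorem 1]{E17}}]\label{thm:clt}
Under Assumption \ref{cond:abstract}, for every $r\ge1$ and $\e\in\{1,\ast,\prime\}^r$,
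\[
\lim_{N\to\infty}\varphi(S_N^{\e(1)}\cdots S_N^{\e(r)})=\sum_{\pi_f\in\PB_{2,\e}(r)}\lambda_{\pi_f}.
\]
In particular, the limit is zero for odd $r$.
\end{theorem}

\begin{proof}
Fix $\ui\in[N]^r$, and let $\ell(p)$ be the last element of the block of $\ker\ui$ containing $p$. Sort the factors of $\T_{i(1)}^{\e(1)}\cdots\T_{i(r)}^{\e(r)}$ by exchanging two neighbors whenever the left one has the larger value of $\ell$. The factors from positions $p<\tilde p$ are exchanged once if $\ell(p)>\ell(\tilde p)$, and never otherwise. At the end every block is an interval and has kept its internal order. By (d) and (c),
\begin{equation}\label{eq:sort}
\varphi(\T_{i(1)}^{\e(1)}\cdots\T_{i(r)}^{\e(r)})=\prod_{\substack{p<\tilde p\\ \ell(p)>\ell(\tilde p)}}Q_{\e(p),\e(\tilde p)}(i(p),i(\tilde p))\prod_{V\in\ker\ui}\varphi\Big(\prod_{p\in V}\T_{i(p)}^{\e(p)}\Big).
\end{equation}
Sum over $\ui$ and divide by $N^{r/2}$. There are $O(N^{(r-1)/2})$ multiindices with fewer than $r/2$ blocks, and by (b) they contribute $o(1)$. Every other kernel contains a singleton or is a pair partition. By (a), the corresponding term \eqref{eq:sort} vanishes unless $\ker\ui=\pi$ for some $\pi_f\in\PB_{2,\e}(r)$, and the coloring $f$ is then determined by $\e$.

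In that case take two pairs $u<v$. The factor at $w_v$ is already to the right of the pair $u$. The factor at $z_v$ passes $w_u$ if $v\in\cross(u)$, both $z_u$ and $w_u$ if $v\in\nest(u)$, and neither otherwise. So the first product in \eqref{eq:sort} is $\Xi(\pi_f,\uj)$. Hence $\pi_f$ contributes $Y_N(\pi_f)$, and (e) finishes the proof.
\end{proof}

\section{Almost sure convergence}

In this section $e$ and $\theta=\alpha\langle e,\bar e\rangle$ are as in Subsection \ref{sec:distribution}, and we make the following assumption.

\begin{Cond}\label{cond:random}
The real random variables $Q(i,j)$ for $i<j$, $\Qt(i,j)$ for $i\neq j$, and $\Psi_i$, where $i,j\in\N$, are jointly independent. They are bounded in modulus by one constant $K\geq1$, and
\[
\E\, Q(i,j)=\E\,\Qt(i,j)=q,\qquad \E\big(Q(i,j)^2\big)=1,\qquad \E\,\Psi_i=\theta.
\]
For $i<j$ we put $Q(j,i)=Q(i,j)$.
\end{Cond}

\subsection{The random matrices}\label{sec:model}
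For $i\ne j$ define
\[
a(j,i)=a^1(j,i)=\begin{cases}Q(j,i),&j<i,\\ 1,&j>i,\end{cases}\qquad a'(j,i)=a(i,j)\Qt(j,i),
\]
and let $\psi^1_i=1$, $\psi'_i=\Psi_i$. Note that $a(i,j)a(j,i)=Q(i,j)$. With
$\sigma_x=\left[\begin{smallmatrix}1&0\\0&x\end{smallmatrix}\right]$ and
$\gamma_x=\left[\begin{smallmatrix}0&0\\x&0\end{smallmatrix}\right]$,
the matrices of \cite[Subsection 4.1]{E17} are
\[
\T_i^\e=\sigma_{a^\e(1,i)}\otimes\dots\otimes\sigma_{a^\e(i-1,i)}\otimes\gamma_{\psi^\e_i}\otimes\sigma_{a^\e(i+1,i)}\otimes\dots\otimes\sigma_{a^\e(N,i)},\qquad i\in[N],\ \e\in\{1,\prime\}.
\]
The matrix $\T_i^\ast$ is the transpose of $\T^1_i$, and the state $\varphi_N$ on $M_2(\R)^{\otimes N}$ takes the upper left entry. We define $S_N^\e$ by \eqref{eq:S} and put $Z_N=S_N^\ast+S^1_N+S_N'$.

Let the matrices act on row vectors. For $J\subset[N]$, let $\xi_J$ be the tensor product with $(0,1)$ at the positions in $J$ and $(1,0)$ elsewhere, so that $\varphi_N(X)=\langle\xi_\emptyset X,\xi_\emptyset\rangle$. For $i\notin J$ and $\e\in\{1,\prime\}$, the definitions give
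\begin{equation}\label{eq:action}
\xi_J\T_i^\ast=\prod_{j\in J}a(j,i)\;\xi_{J\cup\{i\}},\qquad
\xi_{J\cup\{i\}}\T_i^\e=\psi_i^\e\prod_{j\in J}a^\e(j,i)\;\xi_J,\qquad
\xi_{J\cup\{i\}}\T_i^\ast=\xi_J\T_i^\e=0.
\end{equation}
For $\uj\in[N]_k$ put
\[
\eta(\uj)=\xi_\emptyset\T^\ast_{j_1}\cdots\T^\ast_{j_k}=\prod_{l<p}a(j_l,j_p)\;\xi_{\{j_1,\dots,j_k\}}.
\]
If $i$ does not occur in $\uj$, then $\eta(\uj)\T_i^\e=0$. Otherwise write $\uj=(L,i,R)$, where $L$ and $R$ are the tuples to the left and to the right of $i$. The factors of $\prod_{l<p}a(j_l,j_p)$ that involve $i$ are $a(j,i)$ for $j\in L$ and $a(i,j)$ for $j\in R$. Therefore \eqref{eq:action} yields
\begin{equation}\label{eq:delete}
\begin{gathered}
\eta(L,i,R)\,\T_i^\e=W_i^\e(L,R)\,\eta(L,R),\\
W_i^\e(L,R):=\psi_i^\e\prod_{j\in L}a(j,i)a^\e(j,i)\prod_{j\in R}a(i,j)a^\e(j,i).
\end{gathered}
\end{equation}

\subsection{Stochastic interpolation}\label{sec:interpolation}
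We use Hoeffding's inequality \cite[Theorem 2]{H63}: if $X_1,\dots,X_n$ are independent real random variables with $|X_i|\le C$, then for $x>0$
\[
\mathbb P\Big(\Big|\sum_{i=1}^n(X_i-\E X_i)\Big|\geq x\Big)\le2\exp\Big(-\frac{x^2}{2nC^2}\Big).
\]
Put $\delta_N=\sqrt{\log N/N}$ for $N\geq2$. Constants in $O(\delta_N)$ may depend on the outcome and on the lengths of the words and tuples involved, but not on $N$ or on the entries of the tuples.

\begin{lemma}\label{lem:lln}
Under Assumption \ref{cond:random}, almost surely, for all $s,t\ge0$ and $\e\in\{1,\prime\}$,
\[
\frac1N\sum_{i\in[N],\ i\notin(L,R)}W_i^\e(L,R)=m^\e(s,t)+O(\delta_N),
\]
uniformly over $(L,R)\in[N]_{s+t}$ with $L$ of length $s$ and $R$ of length $t$.
\end{lemma}

\begin{proof}
Written out, the two weights are
\[
W_i^1=\prod_{j\in L}a(j,i)^2\prod_{j\in R}Q(i,j),\qquad
W_i'=\Psi_i\prod_{j\in L}Q(i,j)\Qt(j,i)\prod_{j\in R}a(i,j)^2\,\Qt(j,i).
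\]
The displayed factors are independent and each $a(\cdot,\cdot)^2$ has mean $1$. So the means are $q^t$ and $\theta q^{2s+t}$, that is, $\E W_i^\e=m^\e(s,t)$.

Put $k=s+t$ and $C=K^{3k+1}$, and fix $N>k$ and $(L,R)$. For different $i\notin(L,R)$ the weights $W_i^\e$ depend on disjoint sets of the basic variables. They are thus independent, and they are bounded by $C$. By Hoeffding's inequality, their sum differs from $(N-k)m^\e(s,t)$ by more than $C\sqrt{2(k+2)N\log N}$ with probability at most $2N^{-k-2}$. There are at most $N^k$ choices of $(L,R)$, and $\sum_N N^{-2}<\infty$. The Borel--Cantelli lemma gives the claim for each of the countably many triples $(s,t,\e)$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{cond:random}, almost surely, for every $r\geq1$ and $\e\in\{1,\ast,\prime\}^r$,
\[
\varphi_N(S_N^{\e(1)}\cdots S_N^{\e(r)})=\langle\Omega,B^{\e(r)}\cdots B^{\e(1)}\Omega\rangle+O(\delta_N).
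\]
\end{theorem}

\begin{proof}
Fix an outcome for which Lemma \ref{lem:lln} holds. For $k\geq0$ and $c\in\R$, say that a sequence of row vectors $x_N$ has \emph{type} $(k,c)$ if it can be written as
\begin{equation}\label{eq:type}
x_N=N^{-k/2}\sum_{\uj\in[N]_k}F_N(\uj)\,\eta(\uj),\qquad\text{with } F_N(\uj)=c+O(\delta_N)\text{ uniformly in }\uj.
\end{equation}
We do not need this representation to be unique. Suppose that $x_N$ has type $(k,c)$.

\emph{Creation.} The vector $\eta(\uj)\T_i^\ast$ is $\eta(\uj,i)$ if $i\notin\uj$, and zero otherwise. Hence $x_NS_N^\ast$ has type $(k+1,c)$, with coefficient $F_N(\uj)$ at $(\uj,i)$.

\emph{Annihilation.} Let $\e\in\{1,\prime\}$. If $k=0$, then $x_NS_N^\e=0$, which has type $(0,0)$. If $k\ge1$, apply \eqref{eq:delete} and collect the terms according to the tuple $\uh=(L,R)$ that remains:
\begin{equation}\label{eq:step}
x_NS_N^\e=N^{-(k-1)/2}\sum_{\uh\in[N]_{k-1}}\Big[\sum_{(L,R)=\uh}\ \frac1N\sum_{i\notin\uh}F_N(L,i,R)\,W_i^\e(L,R)\Big]\eta(\uh).
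\end{equation}
The middle sum runs over the $k$ ways of cutting $\uh$ in two. The weights are bounded, so replacing $F_N$ by $c$ changes the bracket by $O(\delta_N)$. By Lemma \ref{lem:lln} and \eqref{eq:omega}, the bracket is then $c\,\omega_k^\e+O(\delta_N)$, uniformly in $\uh$. Hence $x_NS_N^\e$ has type $(k-1,c\,\omega_k^\e)$.

These are the rules \eqref{eq:B} by which $B^\ast$, $B^1$ and $B'$ act on $c\,e^{\otimes k}$. Since $\xi_\emptyset$ has type $(0,1)$, induction on $r$ gives a pair $(k,c)$ such that
\[
\xi_\emptyset S_N^{\e(1)}\cdots S_N^{\e(r)}\ \text{ has type }(k,c)\qquad\text{and}\qquad B^{\e(r)}\cdots B^{\e(1)}\Omega=c\,e^{\otimes k}.
\]
Take inner products with $\xi_\emptyset$ and $\Omega$ respectively. For $k\ge1$ both vanish. For $k=0$ they are $c+O(\delta_N)$ and $c$.
\end{proof}

Summing over the $3^r$ words $\e$ gives the main result of \cite{E17}, with a rate.

\begin{Cor}[{cf.\ \cite[Corollary 1]{E17}}]\label{cor:main}
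Under Assumption \ref{cond:random}, almost surely, for every $r\geq1$,
\[
\varphi_N(Z_N^r)=\langle\Omega,G(e)^r\Omega\rangle+O\big(\sqrt{\log N/N}\big).
\]
In particular the odd moments tend to zero and the even moments tend to \eqref{eq:wick}.
\end{Cor}

\begin{remark}
(1). The operators $B^\ast,B^1,B'$ are the three components that appear in the closing remark of \cite{E17}. Their order in Theorem \ref{thm:main} is reversed because the matrices act on row vectors. The reversal is necessary, since $\varphi_N(S_N^\ast S^1_N)=1$ while $B^\ast B^1\Omega=0$.

(2). The same proof gives the joint moments, whose verification is left to the reader in \cite{E17}. Let $e_1,\dots,e_d\in H_\R$ be orthonormal, with $\langle e_p,\bar e_l\rangle=0$ for $p\neq l$, and put $\theta_p=\alpha\langle e_p,\bar e_p\rangle$. Cut $[dN]$ into consecutive intervals $I_1,\dots,I_d$ of length $N$. For each $N$ take variables as in Assumption \ref{cond:random}, on one probability space and with one bound $K$, but with $\E\Psi_i=\theta_p$ for $i\in I_p$. In $M_2(\R)^{\otimes dN}$ put $S^\e_{N,p}=N^{-1/2}\sum_{i\in I_p}\T_i^\e$ and $Z_{N,p}=S^\ast_{N,p}+S^1_{N,p}+S'_{N,p}$.

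The proof of Lemma \ref{lem:lln} uses no relation between different values of $N$. It therefore applies to sums over $i\in I_p$, with $\theta_p$ in place of $\theta$ and at most $(dN)^k$ choices of $(L,R)$. In \eqref{eq:type}, sum over $[dN]_k$, and for $\uj\in I_{p_1}\times\dots\times I_{p_k}$ replace $c$ by the coefficient of $e_{p_1}\otimes\dots\otimes e_{p_k}$ in a fixed tensor. Then $S^\ast_{N,p}$ acts on this tensor as $b^\ast(e_p)$. By \eqref{eq:step}, $S^1_{N,p}+S'_{N,p}$ deletes a factor $e_p$ in all possible ways, with weight $q^t+\theta_pq^{2s+t}$ when $s$ factors precede it and $t$ follow it. By \eqref{eq:ccr}, this is the action of $b(e_p)$. So, almost surely,
\[
\varphi_{dN}(Z_{N,p(1)}\cdots Z_{N,p(r)})=\langle\Omega,G(e_{p(r)})\cdots G(e_{p(1)})\Omega\rangle+O(\delta_N).
\]
Here the order on the right may be reversed, because the moment is real and each $G(e_p)$ is self-adjoint.
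\end{remark}

\subsection{The limit for a single colored partition}\label{sec:single}
Suppose now that the variables $Q(i,j)$ do not vanish, as in \cite{E17}. Comparing the two orders of multiplication in \eqref{eq:action} shows that the commutation coefficients entering \eqref{eq:Xi} are
\begin{equation}\label{eq:coefficients}
Q_{\ast,\ast}(j,i)=\frac{a(j,i)}{a(i,j)},\qquad Q_{\ast,\e}(j,i)=a(i,j)\,a^\e(j,i)\qquad(\e\in\{1,\prime\}).
\end{equation}
Also $\varphi_N(\T_i^\ast\T_i^\e)=\psi_i^\e$. Form $Y_N(\pi_f)$ from these data by \eqref{eq:Y}. For $\bar e=e$, so that $\theta=\alpha$, the next statement contains \cite[Proposition 1]{E17}.

\begin{Prop}
Let Assumption \ref{cond:random} hold, with all $Q(i,j)\neq0$. Then almost surely, for every $n$ and $\pi_f\in\PB_2(2n)$,
\[
Y_N(\pi_f)=\theta^{\NB(\pi_f)}q^{\Cr(\pi)+2\Nest(\pi_f)}+O(\delta_N).
\]
\end{Prop}

\begin{proof}
By \eqref{eq:Xi}, \eqref{eq:coefficients} and the definition of $W$ in \eqref{eq:delete},
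\[
Y_N(\pi_f)=N^{-n}\sum_{\uj\in[N]_n}\ \prod_{u=1}^nW_{j_u}^{\kappa_u}\big((j_v)_{v\in\nest(u)},(j_v)_{v\in\cross(u)}\big).
\]
The factor number $u$ is bounded and involves only $j_u,\dots,j_n$. Average over $j_1$ with the other indices fixed. This sum differs from the one in Lemma \ref{lem:lln} by fewer than $n$ terms, so the first factor is replaced by its mean, at a total cost $O(\delta_N)$. Doing the same for $j_2,\dots,j_n$ leaves $\prod_u m^{\kappa_u}(\#\nest(u),\#\cross(u))$, which is the stated value by \eqref{eq:omega}.
\end{proof}

\end{document}
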